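# Moving-window M-smoothers with Gaussian long-memory errors: a threshold at d = 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract**

With Gaussian long-memory errors and a positive kernel, all M-smoothers with a fixed regular score converge at the rate of the moving average. We ask what can be gained if any symmetric function of the observations in a moving window is allowed, the error law being known and the bandwidth nonrandom. Over a ball of $C^3$ trends, the rate of the integrated mean square error can be improved if and only if the memory parameter satisfies $d>1/4$. We find the best rate for $d\le 4/13$. At a point where the slope is bounded away from zero, we find the best rate for all $d\in(0,1/2)$ and every integer smoothness $s\ge2$. It equals the unrestricted minimax rate for every $s$ if and only if $d\ge1/4$. The lower bounds concern the rectangular kernel, while the constructions work with any nonnegative symmetric Lipschitz kernel.

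## 1 Introduction

Suppose that we observe

$$y_i=g(t_i)+Z_i,\qquad t_i=i/n,\quad i=1,\dots,n,\tag{1}$$

where $g$ is an unknown smooth function. The errors form a stationary standard Gaussian process with correlations of order $k^{-\alpha}$, where $\alpha=1-2d$ and $0<d<1/2$. For a kernel $K\ge0$, a bandwidth $b$ and a score $\psi$, an M-smoother is a solution $\theta=\hat g(t)$ of

$$\sum_{i=1}^nK\Big(\frac{t_i-t}{b}\Big)\psi(y_i-\theta)=0.\tag{2}$$

Beran, Ghosh & Sibbertsen (2000) found that, for $g\in C^3[0,1]$, all fixed regular scores give the same asymptotic bias and limit law in this model. The integrated mean square error (IMSE) is of order $b^4+(nb)^{-\alpha}$, and thus at best $n^{-4\alpha/(4+\alpha)}$. This suggests that nonlinearity cannot improve on the moving average. We determine how far that conclusion holds.

With the rectangular kernel, equation (2) treats the observations in the window as an unordered sample. So do moving quantiles, trimmed means, and M-smoothers whose scale or score is estimated from that sample. Our lower bounds cover all such procedures.

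An improvement is possible for the following reason. Curvature of $g$ causes the bias of order $b^2$. In the presence of a slope, it also skews the distribution of the trend values in the window. Their variance is of order $b^2$, their third central moment is of order $b^4$, and the ratio of the two is proportional to the bias. Under long memory, central moments can be estimated much more precisely than the mean. If the memory is strong enough, the ratio can therefore be estimated and subtracted.

The equivalence of M-estimators and the mean goes back to Beran (1991), and Koul & Surgailis (1997) give higher-order terms. Beran, Feng, Ghosh & Sibbertsen (2002) treat local polynomials. For unrestricted estimators and smoothness $s$, the optimal mean square error is of order $n^{-2s\alpha/(2s+\alpha)}$; see Hall & Hart (1990), Wang (1996) and Feng & Beran (2013). For $s>2$, the estimators known to attain it use signed weights tied to the positions $t_i$.

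Several of our tools come from elsewhere. Recovering a monotone function from unordered responses, and bounding the risk below by matching moments, appear in Rigollet & Weed (2019). There the errors are independent, the whole sample is unordered, and the rate is logarithmic. Hermite estimates of the moments of a mixing distribution are classical (Lindsay 1989, Wu & Yang 2020). Hsu, Shi & Sun (2017) use distances between sorted vectors in a lower bound for shuffled linear regression. Our Lemma 1 controls such a distance under long memory through the Hermite expansion of Dehling & Taqqu (1989).

## 2 Asymptotic results

Fix $0<\Delta<1/2$ and $0<\kappa<L$. Let $H_k$ be the Hermite polynomials, with $H_2(x)=x^2-1$. For $t\in[\Delta,1-\Delta]$ define

$$\begin{aligned}
&u_i=(t_i-t)/b,\qquad W=\{i:|u_i|\le1\},\qquad N=|W|;\\
&\langle x\rangle=\sum_{i\in W}K(u_i)x_i\Big/\sum_{i\in W}K(u_i),\qquad I_k=\int_{-1}^1u^kK(u)\,du;\\
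&\bar y=\langle y\rangle,\qquad \hat m_k=\langle H_k(y-\bar y)\rangle;\\
&\mathcal G_s=\{g\in C^s[0,1]:\|g^{(k)}\|_\infty\le L,\ 0\le k\le s\};\\
&IMSE=\int_\Delta^{1-\Delta}E[\hat g(t)-g(t)]^2dt.
\end{aligned}$$

Assumptions:

- $Z_i$ is stationary Gaussian with mean 0, variance 1 and $cov(Z_i,Z_{i+k})\sim C_Zk^{-\alpha}$;
- $Z_i$ has a spectral density with $f(\lambda)\ge c_f|\lambda|^{-2d}$ on $[-\pi,\pi]$, for some $c_f>0$;
- $K$ is nonnegative, symmetric and Lipschitz on $[-1,1]$, vanishes elsewhere, and integrates to 1;
- the bandwidth $b=b_n\in(0,\Delta]$ is nonrandom and does not depend on $t$.

Fractional Gaussian noise and standardized invertible Gaussian fractional ARIMA processes satisfy the first two assumptions.

A *window smoother* is a measurable estimator such that $\hat g(t)$ is a symmetric function of $(y_i)_{i\in W}$. This function may depend on $n$, $t$, the class of trends and the error law. For rectangular $K$, the definition includes (2) with any measurable $\psi=\psi_n$ and any symmetric rule for selecting a solution. It also includes the estimators constructed below.

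**Theorem 1** *Let*

$$\rho=\begin{cases}4\alpha/(4+\alpha),&0<d\le1/4,\\ 12\alpha/(11+5\alpha),&1/4<d\le4/13,\\ 5\alpha/(5+\alpha),&4/13<d<1/2.\end{cases}$$

*Under the above assumptions there are $c,C>0$ such that the following hold for large $n$.*

1. *Upper bound: Take $b=n^{\rho/\alpha-1}$ and $\tau=n^{-\rho}b^{-3}$. Let $\hat g(t)=\bar y$ if $d\le1/4$, and otherwise*
$$\hat g(t)=\bar y-c_K\frac{\hat m_3}{\max(\hat m_2,\tau^2)},\qquad c_K=\frac{I_2^2}{3(I_4-I_2^2)}.\tag{3}$$
*Then $\sup_{g\in\mathcal G_3}IMSE\le Cn^{-\rho}$.*
2. *Lower bound: If $d\le4/13$, every window smoother, with any bandwidth, has $\sup_{g\in\mathcal G_3}IMSE\ge cn^{-\rho}$.*

For $d>4/13$ we do not determine the best exponent of the IMSE. At a point of nonzero slope, the answer is complete.

**Theorem 2** *Fix $t\in[\Delta,1-\Delta]$ and an integer $s\ge2$. Let $\mathcal G_s(t)=\{g\in\mathcal G_s:|g'(t)|\ge\kappa\}$ and*

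$$r=\max_{j\in\mathbb Z,\ 0\le j<s/2}\ \min\Big\{\frac{p_j\alpha}{2p_j+\alpha},\ \frac{p_j}{2p_j+4j+1}\Big\},\qquad p_j=\min(s,2j+2).$$

*Under the above assumptions there are $c,C>0$ such that the following hold for large $n$.*

1. *Upper bound: Let $j$ attain the maximum and let $b=n^{-r/p_j}$. There is a Lipschitz function $\Psi=\Psi_n$ such that*
$$\hat g(t)=\bar y+b\,\Psi(\hat m_2/b^2,\dots,\hat m_{2j+1}/b^{2j+1})$$
*satisfies $\sup_{g\in\mathcal G_s(t)}E[\hat g(t)-g(t)]^2\le Cn^{-2r}$. For $j=0$, $\Psi$ is a constant.*
2. *Lower bound: Every window smoother, with any bandwidth, has $\sup_{g\in\mathcal G_s(t)}E[\hat g(t)-g(t)]^2\ge cn^{-2r}$.*

**Corollary 1** *Under the above assumptions:*

1. *The IMSE rate $n^{-4\alpha/(4+\alpha)}$ is optimal among window smoothers on $\mathcal G_3$ if and only if $d\le1/4$.*
2. *On $\mathcal G_3(t)$, the exponent $r$ is $2\alpha/(4+\alpha)$ for $d\le7/38$, is $3/11$ for $7/38\le d\le1/5$, and is $3\alpha/(6+\alpha)$ for $d\ge1/5$.*
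3. *If $d\ge1/4$, then $r$ equals the unrestricted optimal exponent $s\alpha/(2s+\alpha)$ for every $s$. If $d<1/4$, then $r$ is constant in $s$ for all large $s$.*

The lower bounds cannot be raised by insisting on the form (2) with a nonrandom score, because of the following fact.

**Proposition 1** *Let $K$ be rectangular and $N\ge2$. Let $T:\mathbb R^N\to\mathbb R$ be continuous and symmetric, with $T(y+\theta\mathbf 1)=T(y)+\theta$. For every $\varepsilon>0$ there is a bounded step function $\psi$ such that every solution of (2) lies within $\varepsilon$ of $T((y_i)_{i\in W})$, and a solution exists with probability at least $1-\varepsilon$ whenever $\|g\|_\infty\le L$.*

Take $\varepsilon=1/n$, and use the estimate 0 when there is no solution. Both upper bounds are then attained by M-smoothers whose scores depend on $n$ and $N$. These scores are very irregular and serve only to show sharpness. Our estimators use the error variance and $d$, and we make no claim that they are robust.

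## 3 Appendix

Throughout, $n$ is large, and $c,C$ are positive constants not depending on $n,t,b,g$ or the estimator. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\phi,\Phi$ for the standard normal density and distribution function. Put

$$\sigma=N^{-\alpha/2},\qquad\sigma_l^2=\frac1N\sum_{k=1}^Nk^{-l\alpha}\quad(l\ge0).$$

Then $\sigma^k\sigma_l\le\sigma_{k+l}\le\sigma_l$. The order of $\sigma_l$ is $\sigma^l$, $(N^{-1}\log N)^{1/2}$ or $N^{-1/2}$ according as $l\alpha<1$, $l\alpha=1$ or $l\alpha>1$.

Let $Y$ be a stationary standard Gaussian sequence with correlations $O(k^{-\alpha})$. The identity $EH_l(Y_i)H_l(Y_j)=l!\,(EY_iY_j)^l$ and Gaussian hypercontractivity give, for constants $|x_i|\le1$ and fixed $l,q$,

$$\|\langle xH_l(Y)\rangle\|_q\le C\sigma_l.\tag{4}$$

We also use the addition formula

$$H_k(x+a)=\sum_{l=0}^k\binom kl a^{k-l}H_l(x).\tag{5}$$

Let $h_i=g(t_i)-E\bar y$ and $m_k=\langle h^k\rangle$, so that $y_i-\bar y=h_i-\langle Z\rangle+Z_i$. By (5), $\hat m_k-m_k$ is a linear combination of the terms $\langle Z\rangle^v\langle h^{k-v-l}H_l(Z)\rangle$ with $1\le v+l\le k$. Hence, if $\max_W|h_i|\le CA$,

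$$\|\hat m_k-m_k\|_q\le C\sum_{l=1}^kA^{k-l}\sigma_l.\tag{6}$$

Finally, $\langle F(u)\rangle=\int FK+O(\mathrm{Lip}(F)/N)$ for Lipschitz $F$.

### Upper bounds

**Proof of Theorem 1, part 1:** Put $a_1=bg'(t)$ and $a_2=b^2g''(t)/2$. Since $b\ge n^{-1/3}$, we have $1/N\le b^2$. The bias of $\bar y$ is therefore $B=I_2a_2+O(b^3)$, and its variance is $O(\sigma^2)$. This settles the case $d\le1/4$.

Let $d>1/4$ and $\nu=nb$. If $d\le4/13$, then $b=\nu^{-(5\alpha-1)/12}$ and $\tau=\nu^{-(1-\alpha)/4}$. If $d>4/13$, then $b=\nu^{-\alpha/5}$ and $\tau=b^2$. In both cases

$$b^2\le\tau\le b,\qquad b^3\tau=\nu^{-\alpha}=n^{-\rho},\qquad\nu^{-1/2}\tau^{-2}\le\nu^{-\alpha/2}.$$

It follows that $\sigma/\tau\le Cb^{1/2}$ and $\sigma_2/\tau+\sigma_3/\tau^2\le C\sigma$.

Put $A=\max(|a_1|,\tau)$, $V=\max(m_2,\tau^2)$ and $\hat V=\max(\hat m_2,\tau^2)$. We have

$$h_i=a_1u_i+a_2(u_i^2-I_2)+O(b^3).$$

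Thus $|h_i|\le CA$ and $m_2^{1/2}\ge c|a_1|-C\tau$, so that $V\ge cA^2$. By symmetry of $K$,

$$m_2=I_2a_1^2+O(a_2^2+Ab^3),\qquad m_3=3(I_4-I_2^2)a_1^2a_2+O(|a_2|^3+A^2b^3).$$

Hence $c_Km_3-Bm_2=O(|a_2|^3+A^2b^3)$. Since $0\le V-m_2\le\tau^2$ and $|a_2|\le C\tau$,

$$|c_Km_3/V-B|\le C(|a_2|\tau^2/A^2+b^3).\tag{7}$$

By (6), $\|\hat m_k-m_k\|_q\le CA^{k-1}\sigma$ for $k=2,3$. Taking $q=16$ gives $P(\hat V<V/2)\le C(\sigma/A)^{16}\le Cb^8$. Since $A^2/\hat V\le Cb^{-2}$ always, we get $\|A^2/\hat V\|_4\le C$. Now

$$\frac{\hat m_3}{\hat V}-\frac{m_3}V=\frac{\hat m_3-m_3}{\hat V}+\frac{m_3}V\,\frac{V-\hat V}{\hat V},$$

where $|m_3|/V\le CA$ and $|V-\hat V|\le|\hat m_2-m_2|$. By Hölder's inequality, this difference has $L^2$ norm $O(\sigma)$.

It remains to integrate the square of (7). Integration by parts and $|g''|,|g'''|\le L$ give

$$\int_\Delta^{1-\Delta}\frac{a_2^2\tau^4}{A^4}\,dt\le Cb^4\int_0^1\frac{(g'')^2\,dt}{1+(bg'/\tau)^2}=Cb^3\tau\int_0^1g''\,d\arctan(bg'/\tau)\le Cb^3\tau.$$

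So $IMSE\le C(b^3\tau+b^6+\sigma^2)\le Cn^{-\rho}$. ∎

**Proof of Theorem 2, part 1:** Write $p=p_j$. The choice of $b$ gives

$$\sigma+N^{-1/2}b^{-2j}\le Cb^p=Cn^{-r}.\tag{8}$$

For $g\in\mathcal G_s(t)$ let

$$h_g(u)=\frac1b\Big[g(t\pm bu)-\int g(t+bv)K(v)\,dv\Big],\qquad M(g)=\Big(\int h_g^kK\Big)_{k=2}^{2j+1},$$

where the sign is that of $g'(t)$. Then $\int h_gK=0$ and $h_g(u)=|g'(t)|u+O(b)$ on $[-1,1]$. We claim that, for $g,\tilde g\in\mathcal G_s(t)$,

$$|h_g(0)-h_{\tilde g}(0)|\le C_0\big(|M(g)-M(\tilde g)|+b^{p-1}\big).\tag{9}$$

Let $\pi$ be the monic orthogonal polynomial of degree $2j+1$ for the weight $K$. It is odd. Taylor expansion to degree $p-1$ gives

$$h_g-h_{\tilde g}=P+e\pi+O(b^{p-1}),$$

where $P$ is a polynomial of degree at most $2j$, $e=O(b^{p-2})$, and $e=0$ if $p=2j+1$. For $0\le k\le2j$,

$$h_g^{k+1}-h_{\tilde g}^{k+1}=(h_g-h_{\tilde g})\,(c_ku^k+O(b)),\qquad\kappa^k\le c_k\le C.$$

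Integrating against $K$ and using $\int\pi u^kK=0$, we obtain

$$\max_{0\le k\le2j}\Big|\int Pu^kK\Big|\le C\big(|M(g)-M(\tilde g)|+b\|P\|_\infty+b^{p-1}\big).$$

The left side is a norm on polynomials of degree at most $2j$, so it absorbs the term $Cb\|P\|_\infty$. Since $\pi(0)=0$, (9) follows.

Define

$$\Psi(M)=\inf_{g\in\mathcal G_s(t)}\{h_g(0)+C_0|M-M(g)|\}.$$

This function is $C_0$-Lipschitz, and (9) gives $|\Psi(M(g))-h_g(0)|\le C_0b^{p-1}$. Also $m_k/b^k=\int h_g^kK+O(1/N)$. By (6) with $A=b$,

$$\|\hat g(t)-g(t)\|_2\le C\Big(b^p+\frac bN+\sum_{l=1}^{2j+1}\sigma_lb^{1-l}\Big).$$

For $l\ge2$ we have $\sigma_l\le C(\sigma^l\sqrt{\log N}+N^{-1/2})$. By (8), $\sigma/b\le Cb$, so the sum is $O(\sigma+N^{-1/2}b^{-2j})$. A second use of (8) completes the proof. ∎

### Tools for the lower bounds

Let $P,P'$ be normal laws with a common covariance and with means at bounded Mahalanobis distance. For any statistic $T$ and numbers $z,z'$, Le Cam's two-point inequality gives

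$$E(T-z)^2+E'(T-z')^2\ge\tfrac12(z-z')^2\int\min(dP,dP')\ge c(z-z')^2.\tag{10}$$

We use it in two ways. The first is the usual one for long-memory regression. Let $a_i=\epsilon\chi((i/n-t)/b_*)$ for $i\in\mathbb Z$, where $\chi$ is smooth with compact support and $nb_*\ge1$. Let $\hat a$ be its Fourier series, and let $\Gamma$ be the covariance matrix of $Z_1,\dots,Z_n$. Apply Parseval and Cauchy–Schwarz to $\sup_x(x^Ta)^2/x^T\Gamma x$, and then use Hölder's inequality. This yields

$$a^T\Gamma^{-1}a\le C\int_{-\pi}^{\pi}|\hat a(\lambda)|^2|\lambda|^{2d}d\lambda\le C\Big(\sum a_i^2\Big)^{1-d}\Big(\sum(a_{i+1}-a_i)^2\Big)^{d}\le C\epsilon^2(nb_*)^\alpha.\tag{11}$$

Taking $\chi=1$ on $[-1,1]$, the same bound holds for a constant shift $\epsilon$ of the data in any window with $b\le b_*$.

The second way exploits symmetry. Since $f$ is bounded below, we can split off a small white noise. After rescaling the data, which only changes constants, the errors are $Y_i+\eta_i$. Here the $\eta_i$ are i.i.d. centred normal. The process $Y$ is independent of $\eta$ and stationary standard Gaussian, with correlations $O(k^{-\alpha})$ and a spectral density bounded away from zero.

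We condition on $Y$. For symmetric $T$, the law of $T(\mu+\eta)$ is unchanged when $\mu$ is replaced by its increasing rearrangement $(\mu_{(i)})$. Thus (10) applies to $\mu+\eta$ and $\mu'+\eta$ whenever $\sum(\mu_{(i)}-\mu'_{(i)})^2$ is bounded.

**Lemma 1** *For every $\delta>0$ there are constants $Q,C$ and events $E_N(a)$, defined for $a\in\mathbb R^N$ with $\|a\|_\infty\le N^{-\delta}$ and measurable in $(a,Y)$, such that $\inf_aP(E_N(a))\to1$ and the following holds. On $E_N(a)\cap E_N(a')$, the vectors $\mu=Y+a$ and $\mu'=Y+a'$ satisfy*

$$\sum_{i=1}^N(\mu_{(i)}-\mu'_{(i)})^2\le C+CN\sum_{k=1}^QS_k^2,\qquad S_k=\frac1N\sum_{i=1}^N[H_k(\mu_i)-H_k(\mu_i')].$$

**Proof:** We may assume that $\delta\le\alpha/2$ and that $N$ is large. Put $\omega=N^{-\delta}$ and fix an integer $Q\ge1/\delta$. Let

$$X=[-x_N,x_N]=\{x:N\phi(x)\ge N^\delta\},$$

so that $x_N=O(\sqrt{\log N})$. The $(Q+1)$th powers of the correlations are summable. Hence functions $F_i$ with Hermite coefficients $c_{ik}=EF_i(Y_i)H_k(Y_i)$ satisfy

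$$E\Big(\sum_iF_i(Y_i)\Big)^2\le CN^2\sum_{k=0}^Q\sigma_k^2\max_ic_{ik}^2+CN\max_iEF_i(Y_i)^2.\tag{12}$$

*Step 1: the remainder of the Hermite expansion.* Write

$$1\{z\le x\}=\sum_{k=0}^Q\frac{J_k(x)}{k!}H_k(z)+R_x(z),\qquad J_0=\Phi,\quad J_k=-\phi H_{k-1}.$$

For $x\in X$ put $F_{x,i}(z)=R_x(z+a_i)-R_x(z)$. Since $P(|Y_i-x|\le\omega)\le C\omega\phi(x)$ and $J_k^2\le C\phi$ for $1\le k\le Q$, we have $EF_{x,i}(Y_i)^2\le C\omega\phi(x)$.

The function $v\mapsto ER_x(Y_i+v)$ is $\Phi(x-v)$ minus its Taylor polynomial of degree $Q$ at $v=0$. Its $k$th derivative is $ER_x(Y_i+v)H_k(Y_i)$. Therefore

$$|c_{ik}|\le C\omega^{Q+1-k}\phi(x)^{1/2},\qquad 0\le k\le Q.$$

Using $\sigma_k^2\le C(\omega^{2k}+N^{-1}\log N)$ in (12), we get $E(\sum_iF_{x,i}(Y_i))^2\le CN\omega\phi(x)$. By Markov's inequality,

$$\int_X\frac{(\sum_iF_{x,i}(Y_i))^2}{N\phi(x)}\,dx\le1\tag{13}$$

with probability tending to one, uniformly in $a$.

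*Step 2: the points are locally dense.* Split off white noise again, writing $Y_i=\lambda U_i+\eta_i'$. Here $0<\lambda<1$, $U$ is stationary standard Gaussian, and the $\eta'_i$ are i.i.d. with a normal density $\phi_*$ and independent of $U$. Let

$$p(z)=\sum_i\phi_*(z-\lambda U_i).$$

Each summand has Hermite coefficients $\phi(z)\lambda^kH_k(z)$ and second moment at most $C\phi(z)$. Thus $Ep(z)=N\phi(z)$. For $z\in X$, (12) applied to the centred summands gives

$$var\,p(z)\le C(N\phi(z))^2N^{-\alpha}(\log N)^Q+CN\phi(z).$$

So $P(p(z)<N\phi(z)/2)\le CN^{-\delta}$. With probability tending to one, $p\ge N\phi/2$ on a grid of mesh $1/\log N$ in $X$, and $\max|U_i|\le\log N$.

On this event, moving $z$ by $O(1/\log N)$ changes $\phi(z)$ and each summand of $p(z)$ by a bounded factor. For $x\in X$ and an interval $I\subset[x-2\omega,x+2\omega]$, the number of $\mu_i$ in $I$ therefore has conditional mean at least $c|I|N\phi(x)$ given $U$.

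Conditionally, such a count is a sum of independent indicators. By Chernoff's bound, it exceeds half its mean minus $C\log N$ except with probability $N^{-3}$. Take a union bound over the intervals in $[-x_N-1,x_N+1]$ with end points in $N^{-1}\mathbb Z$, and round other intervals inwards. With probability tending to one, uniformly in $a$,

$$\#\{i:\mu_i\in I\}\ge c|I|N\phi(x)-C\log N\quad\text{for all such }x\text{ and }I.\tag{14}$$

*Step 3: the tails.* The expected number of $i$ with $|Y_i|>x_N-\omega$ is $O(N^\delta)$. Let $E_N(a)$ be the event that this number is at most $\omega^{-2}$ and that (13) and (14) hold. Then $\inf_aP(E_N(a))\to1$.

*Step 4: sorting.* Work on $E_N(a)\cap E_N(a')$, and put $D(x)=\#\{\mu_i\le x\}-\#\{\mu_i'\le x\}$. The expansion in Step 1, (13) and $\int J_k^2/\phi<\infty$ for $k\ge1$ give

$$\int_X\frac{D(x)^2}{N\phi(x)}\,dx\le C+CN\sum_{k=1}^QS_k^2.\tag{15}$$

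Sorting does not increase the maximum distance, so $|\mu_{(i)}-\mu'_{(i)}|\le2\omega$. Moreover,

$$\sum_i(\mu'_{(i)}-\mu_{(i)})_+^2=2\int\sum_{i:\ \mu_{(i)}\le x<\mu'_{(i)}}(\mu'_{(i)}-x)\,dx.$$

The inner sum has $D(x)_+$ terms. For each of them, the interval $(x,\mu'_{(i)})$ contains fewer than $D(x)$ points of $\mu'$. For $x\in X$, (14) bounds its length by $C(D(x)+\log N)/(N\phi(x))$. The integral over $X$ is thus at most

$$C\int_X\frac{D(x)^2+\log^2N}{N\phi(x)}\,dx,$$

which is controlled by (15) and $N\phi\ge N^\delta$.

An index $i$ contributes to $D(x)$ only if $|Y_i-x|\le\omega$. By Step 3, the contribution from outside $X$ is at most $4\omega\int_{X^c}|D|\le8$. Exchanging $\mu$ and $\mu'$ completes the proof. ∎

### Lower bounds

From now on, $\langle\cdot\rangle$ is the unweighted average. By (5),

$$S_k=\sum_{l<k}\binom kl\big\langle(a^{k-l}-a'^{\,k-l})H_l(Y)\big\rangle.\tag{16}$$

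**Proof of Theorem 1, part 2:** Put $\epsilon=n^{-\rho/2}$ and $b_0=n^{\rho/\alpha-1}$. For $d\le4/13$, the definition of $\rho$ gives

$$\epsilon=(nb_0)^{-\alpha/2}\le b_0^2,\qquad\epsilon^5b_0^{-6}(nb_0)^{1/2}\le1,\qquad\epsilon^3n^{1/2}\le1.\tag{17}$$

The last inequality holds because $\rho\ge5/14$. Let $C_1$ be a large constant. If $b\le C_1b_0$, apply (10) and (11) to the constant trends $0$ and $\epsilon$, and integrate over $t$. It remains to treat $b>C_1b_0$.

*A prior.* Let $\varphi$ be smooth, equal to 1 on $[-2,2]$, and supported in $(-3,3)$. Let $q$ be a quadratic polynomial whose coefficient vector is uniform on $[-R,R]^3$. Put

$$\ell=\max(b,\Lambda\epsilon/b^2),\qquad\lambda=\ell/b,\qquad g(x)=\epsilon\lambda^2\sum_{k\in\mathbb Z}(q\varphi)\Big(\frac{x-\Delta}{\ell}-6k\Big).$$

The constants $R,\Lambda,C_1$ are chosen large, in this order. By (17), $\ell\le1$. The derivatives of $g$ up to order three are bounded by $CR\epsilon/(\ell b^2)\le CR/\Lambda$, so $g\in\mathcal G_3$.

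Consider those $t\in[\Delta,1-\Delta]$ for which $v=(t-\Delta)/\ell-6k$ lies in $[0,1]$ for some $k$. They form a set of measure at least $(1-2\Delta)/6$. It suffices to bound the Bayes risk at each such $t$ below by $c\epsilon^2$.

Let $1,e_1,e_2$ be the orthonormal polynomials for the uniform distribution on $\{u_i:i\in W\}$. They converge to the normalized Legendre polynomials, so $|e_2(0)|\ge1$. On the window,

$$g(t+bu)=\epsilon\lambda^2q(v+u/\lambda)=\epsilon\,[\lambda^2\theta_0+\lambda\theta_1e_1(u)+\theta e_2(u)].$$

Since $\lambda\ge1$, the triangular linear map from the coefficients of $q$ to $(\theta_0,\theta_1,\theta)$ and its inverse are bounded by absolute constants. For large $R$, the prior density of $(\theta_0,\theta_1,\theta)$ is thus bounded below on $[-1,1]^3$.

Fix $\theta_0,\theta_1\in[-1,1]$. Subtract $\epsilon\lambda^2\theta_0$ from the data and from the estimate, which preserves symmetry. The trend on the window becomes

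$$a(\theta)=\epsilon\lambda\theta_1e_1+\epsilon\theta e_2,\qquad|\theta|\le1.$$

It is bounded by $CA$, where $A=\epsilon\lambda=\max(\epsilon,\Lambda\epsilon^2/b^3)\le Cb_0$. So Lemma 1 applies with a fixed $\delta$. By (17) and $b\ge b_0$,

$$\epsilon A^2\sqrt N\le C,\qquad\sigma\le C_1^{-\alpha/2}\epsilon\le A.\tag{18}$$

*A reflection.* Let $\xi=\langle e_2Y\rangle$ and $\theta'=-\theta-2\xi/\epsilon$. Then $Y+a(\theta')$ is the mirror image of $Y+a(\theta)$ in the hyperplane orthogonal to $e_2$. This reflection preserves the sum and the sum of squares, so $S_1=S_2=0$ for this pair.

For arbitrary $\theta,\theta'\in[-1,1]$, the polynomial $a(\theta)^m-a(\theta')^m$ in $u$ has coefficients $O(\epsilon A^{m-1})$. Apply (4) to each monomial in (16). Using (18), we obtain for $3\le k\le Q$

$$\Big\|\sup_{|\theta|,|\theta'|\le1}|S_k|\Big\|_2\le C\epsilon\sum_{l<k}A^{k-1-l}\sigma_l\le C\epsilon\big(A^2+(N^{-1}\log N)^{1/2}\big)\le CN^{-1/2}.$$

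Hence, with probability at least $1/2$, the sequence $Y$ has all of the following properties:

- these suprema are at most $CN^{-1/2}$;
- $|\xi|\le\epsilon/8$, by (4), (18) and the choice of $C_1$;
- $E_N(a(\theta))$ fails only on a set of $\theta\in[-1,1]$ of measure at most $1/16$, by Fubini's theorem and Markov's inequality.

Fix such a $Y$. The map $\theta\mapsto\theta'$ preserves Lebesgue measure and sends $[1/2,3/4]$ into $[-1,-1/4]$. For a set of $\theta\in[1/2,3/4]$ of measure at least $1/8$, Lemma 1 bounds the distance between the two sorted vectors by a constant. The corresponding values of $g(t)$ differ by at least $3\epsilon/4$. By (10), the two conditional risks sum to at least $c\epsilon^2$. Integrating over $\theta$, $Y$, $\theta_0$, $\theta_1$ and $t$ proves the claim. ∎

**Proof of Theorem 2, part 2:** Put $\beta=(\kappa+L)/2$ and $\epsilon=c_0n^{-r}$, with $c_0$ small. We compare

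$$g_\pm(x)=\beta(x-t)\pm\epsilon\chi\Big(\frac{x-t}{b_*}\Big),\qquad\chi(0)\ne0.$$

In each case below, the perturbation and its derivatives up to order $s$ are $O(c_0)$ on $[0,1]$. Hence $g_\pm\in\mathcal G_s(t)$.

We always have $r\le s\alpha/(2s+\alpha)$. If equality holds, take a smooth compactly supported $\chi$ and $b_*=n^{-r/s}$, and use (10) and (11).

Suppose that the inequality is strict. For the largest $j$ in the definition of $r$, we have $p_j=s$, and the minimum must be its second entry. Therefore

$$\alpha/2>r\ge s/(4s-1)>1/4.\tag{19}$$

There are three cases.

(a) Suppose that $(nb)^{-\alpha/2}\ge n^{-r}$. Take $\chi\equiv1$, and use (10) and the version of (11) for constant shifts.

(b) Suppose that (a) fails and $b^s<n^{-r}$. Let $j\ge0$ be the largest integer with $b^{2j}\ge n^{-r}$. Then $j<s/2$ and $b^{p_j}<n^{-r}$. The $j$th term in the definition of $r$ equals

$$\max_x\ \min\{p_jx,\ \alpha(1-x)/2,\ (1-x)/2-2jx\}.$$

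For $b=n^{-x}$ the first two entries exceed $r$, so the third does not. This means that $\epsilon b^{2j}\le(nb)^{-1/2}$. Take $b_*=b$ and $J=2j$, and let $\chi$ be the Legendre polynomial of degree $J$. The perturbation is a polynomial with coefficients $O(\epsilon b^{-J})=O(c_0)$.

(c) Suppose that (a) fails and $b^s\ge n^{-r}$. Take $b_*=n^{-r/s}\le b$, and fix $J$ with $b_*^J\le n^{-1/2}$. Let $\chi$ be smooth, supported in $(-1,1)$, and orthogonal to all polynomials of degree less than $J$, with $\chi(0)=1$.

In cases (b) and (c), let $u_i$, $N$ and $\langle\cdot\rangle$ refer to the window of half-width $b_*$. Then $N\to\infty$, and

$$\epsilon b_*^J\le CN^{-1/2},\qquad\int_{-1}^1u^k\chi(u)\,du=0\quad(0\le k<J).$$

The two trend vectors $\beta b_*u_i\pm\epsilon\chi(u_i)$ are $O(n^{-r/s})$, so Lemma 1 applies. By (4) and (19), the terms of (16) with $l\ge1$ have $L^2$ norm $O(\epsilon\sigma)=O(N^{-1/2})$. The term with $l=0$ is

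$$2k\epsilon(\beta b_*)^{k-1}\langle u^{k-1}\chi\rangle+O(\epsilon^3).$$

This is also $O(N^{-1/2})$: for $k\le J$ the average is $O(1/N)$, and for $k>J$ we use the bound on $\epsilon b_*^J$.

So the two sorted vectors are at bounded distance with probability at least $1/2$. Given the whole sequence $Y$, any remaining observations in $W$ are independent of those in the smaller window and have the same law under $g_+$ and $g_-$. Applying (10) conditionally on $Y$ gives the bound $c\epsilon^2$. ∎

### Remaining proofs

**Proof of Corollary 1:** Parts 1 and 2 follow by comparing exponents. For part 3, let $j$ be the largest integer below $s/2$. Then $r=s\alpha/(2s+\alpha)$ exactly when $\alpha\le s/(s+2j)$. This holds for every $s$ if $\alpha\le1/2$.

If $\alpha>1/2$, some fixed term with $p_j=2j+2$ exceeds $1/4$. The $j$th term is always at most $(2j+2)/(8j+5)$, which tends to $1/4$. Hence only boundedly many $j$ matter, and their terms do not depend on $s$ once $s$ is large. ∎

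**Proof of Proposition 1:** Choose a compact cube $B\subset\mathbb R^N$ that contains the window data with probability at least $1-\varepsilon/2$ whenever $\|g\|_\infty\le L$. The function $T$ vanishes on the compact set $\{y-T(y)\mathbf 1:y\in B\}$. Cover this set by finitely many bounded open boxes $A_m=A_{m1}\times\dots\times A_{mN}$ on which $|T|<\varepsilon$.

Choose numbers $v_{mi}$ with $\sum_iv_{mi}=0$ for each $m$, such that 1 and all the $v_{mi}$ with $i<N$ are linearly independent over $\mathbb Q$. Divide the line into cells of length $\lambda$, and give each cell an independent, uniformly distributed label $(m,i)$. Put $\psi(x)=v_{mi}$ if the cell of $x$ has label $(m,i)$ and $x\in A_{mi}$. Otherwise put $\psi(x)=1$.

A sum of $N$ values of $\psi$ vanishes exactly when these values are $v_{m1},\dots,v_{mN}$ in some order, for one $m$. So if $\theta$ solves (2), a permutation of $y-\theta\mathbf 1$ lies in some $A_m$. It follows that $|T(y)-\theta|<\varepsilon$.

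For existence, let $y\in B$ have distinct coordinates. For some $m$, we have $y-\theta\mathbf 1\in A_m$ for all $\theta$ in an interval. Choose $k$ values of $\theta$ in this interval such that the $kN$ numbers $y_i-\theta$ are distinct. For small $\lambda$, these numbers lie in different cells. Each of the $k$ values then solves (2) independently, with a probability bounded below by a positive number that does not depend on $k$ or $\lambda$.

Since $k$ is arbitrary, the probability that (2) has no solution tends to zero as $\lambda\to0$. By dominated convergence and Fubini's theorem, there are a cell length and a labelling for which the set of $y\in B$ without a solution has arbitrarily small Lebesgue measure. The density of the window data is bounded uniformly in $g$, which completes the proof. ∎
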